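# When Item Inference Meets Organic Purchases: A Sharp Threshold for Approximating Campaign Lift

Claude

*Autonomous unpublished manuscript*

## Abstract

Seed selection in a Social Item Graph (SIG), whose hyperedges model social influence and item inference together, is not submodular and is NP-hard to approximate within $n^{1-\epsilon}$. We show that this changes when customers also buy on their own. Suppose that hyperedges have at most $\mu$ sources and that every purchase occurs organically with probability at least $\delta$, for constants $\mu\ge2$ and $0<\delta<1-1/\mu$. The objective is the *lift*, the expected number of additional purchases caused by the seeds. A local parameter $\kappa$ compares multi-source influence with the organic rate and leaves simple edges unrestricted.

For every fixed $\kappa<1$, greedy seed selection achieves a constant approximation ratio on every network, up to an arbitrarily small additive sampling error. Unless NP = RP, there is no $n^{1/35}$-approximation at $\kappa=1$ and no $n^{1-\epsilon}$-approximation for $\kappa>1$, even with any constant factor more seeds. The same trichotomy holds for cascades with bounded random thresholds, where the transition occurs at mean threshold one.

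## 1. Introduction

A viral marketing campaign spreads through friends and through store recommendations. Hung et al. [1] captured both in the Social Item Graph. Its nodes are purchase actions, and a hyperedge can trigger a purchase once *all* of its source purchases have occurred. They proved that the resulting Social Item Maximization Problem (SIMP) has no $n^{1-\epsilon}$-approximation unless P = NP. Their Hyperedge-Aware Greedy algorithm (HAG) did well in experiments, but its only guarantee was the trivial ratio $n$. This leaves open when good seeds can provably be found in the presence of hyperedges.

Consider a store that recommends a tripod to anyone who buys both a camera and a lens. If Mia buys the tripod, the cause may be this rule, or a friend, or simply that she wanted one. In the first case her purchase rests on two earlier purchases, in the second on one, and in the third on none. We call the third kind *organic*. Tracing a purchase back to its causes thus resembles a branching process. Multi-source hyperedges create branches, simple edges continue them, and organic purchases end them.

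We prove that the approximability of seed selection changes exactly where this process becomes critical. The relevant parameter $\kappa$ is defined in Section 3. It suffices for a bound of $\kappa$ that every node $u$, with organic rate $\delta_u$, satisfies

$$\sum_{e=(U\to u)}(|U|-1)\,p_e\;\le\;\kappa\,\frac{\delta_u}{1-\delta_u}. \tag{1}$$

Ordinary social influence and single-item rules contribute nothing to the left side. They may therefore be strong enough to produce network-wide cascades.

Our contributions concern SIGs with at most $\mu$ sources per hyperedge and organic rates at least $\delta$, where $\mu\ge2$ and $0<\delta<1-1/\mu$ are constants.

- For $\kappa<1$, we prove that the lift has submodularity ratio $\gamma\ge\delta^D$, where $D=(\mu-1+\sqrt\kappa)/(1-\sqrt\kappa)^2$. Degrees, cycles and cascade depth are unrestricted.
- We deduce that HAG, with all single nodes among its candidates, obtains a $1-e^{-\gamma}$ fraction of the optimal lift, up to an additive sampling error.
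- We show that the constant 1 is exact. Unless NP = RP, the lift cannot be approximated within $n^{1/35}$ at $\kappa=1$, or within $n^{1-\epsilon}$ for $\kappa>1$.
- We obtain the same trichotomy for complex contagion with independent thresholds.

Section 2 discusses earlier work, and Section 3 defines the model. Section 4 proves the guarantee and the hardness results. Section 5 combines them, and Section 6 concludes.

## 2. Related Work

Kempe et al. [2] proved a $1-1/e$ guarantee for the independent cascade, linear threshold and triggering models. Mossel and Roch [3] extended it to all submodular threshold functions. Small departures from submodularity can destroy the guarantee. Li et al. [4] proved polynomial hardness for almost submodular functions and gave a ratio that decays exponentially in the number of nonsubmodular nodes. Schoenebeck and Tao [5] asked whether realistic assumptions on the network or the cascade avoid such hardness. They showed that it persists on hierarchical blockmodels and for every fixed 2-quasi-submodular function. Their hard instances have no organic adoption.

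Positive results are known for special network families [5, 6], and for particular models of complementary items [7, 8]. We know of no earlier constant-factor guarantee for hyperedge cascades that allows arbitrary topology, unbounded depth and any number of multi-source hyperedges.

Sun et al. [9] added spontaneous adoption to the independent cascade model, where the objective stays submodular. We use their mechanism on hypergraphs. The closest result in spirit is the phase transition of Chen and Mossel [10] for influence maximization in Ising models. They also measure influence against the unseeded baseline, but they treat bounded degrees and a constant budget. Our degrees and budgets are unbounded.

The submodularity ratio and its use in greedy analysis are due to Das and Kempe [11]. The value $1-1/\mu$ is the classical critical density of $\mu$-neighbor bootstrap percolation on the $(\mu+1)$-regular tree [12]. Our reductions use von Neumann's idea of restoring a noisy signal carried by a bundle of wires [13]. The main new tool is a correlation bound for the purchases on which a cascade depends (Lemma 2).

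## 3. Social Item Graph Model with Organic Purchases

### 3.1 Social Item Graph and Diffusion Process

**Definition 1.** An *SIG with organic purchases* has a set $V$ of $n$ purchase actions, each a (customer, item) pair. Each hyperedge $e=(U\to u)$ has a nonempty source set $U\subseteq V\setminus\{u\}$ and a probability $p_e$. It is *simple* if $|U|=1$. Each node $u$ has an *organic rate* $\delta_u\in(0,1]$.

In [1], the sources of a hyperedge must belong to the destination's customer or to that customer's neighbors. Every directed hypergraph meets this requirement if we use one item, one customer per node, and a social link from each source to its destination.

We describe diffusion by possible worlds. Node $u$ is *organic*, written $X_u=1$, with probability $\delta_u$. Each hyperedge is *live* with probability $p_e$, and $L_u$ denotes the family of source sets of the live hyperedges into $u$. Given seeds $S$, the *active set* is the smallest set that contains $S$ and the organic nodes, and that contains $u$ whenever it contains a member of $L_u$. Seeding $u$ is equivalent to setting $\delta_u=1$.

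In [1] all hyperedges are independent. We need only that the $2n$ variables $X_u,L_u$ are independent and can be sampled in polynomial time. Hyperedges with the same destination may be correlated.

### 3.2 Joint-Influence Ratio

**Definition 2.** For $A\subseteq V$, let $s_u(A)$ be the size of a smallest member of $L_u$ contained in $A$, with $s_u(A)=1$ if there is none. The *joint-influence ratio* of $u$ is

$$\kappa_u=\frac{1-\delta_u}{\delta_u}\,\max_{A\subseteq V}\mathbb E[s_u(A)-1].$$

The class $\mathcal C(\mu,\delta,\kappa)$ consists of the SIGs in which hyperedges have at most $\mu$ sources and every node has $\delta_u\ge\delta$ and $\kappa_u\le\kappa$.

Condition (1) implies $\kappa_u\le\kappa$. We also always have

$$\kappa_u\le(\mu-1)(1-\delta_u)/\delta_u. \tag{2}$$

Raising organic rates keeps an SIG in its class. In particular, so does seeding.

**Example 1.** Suppose Mia buys the tripod organically with probability $0.1$, and the rule $\{\text{camera},\text{lens}\}\to\text{tripod}$ has probability $0.05$. Then $\kappa_u\le0.45$ for this purchase, however many friends influence it through simple edges.

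## 4. Social Item Lift Maximization

Let $\alpha(S)$ be the expected number of active nodes. Since $\alpha(\emptyset)\ge\delta n$, even the empty set approximates $\max\alpha$ within a constant. We therefore count only the purchases that the campaign causes.

**Definition 3.** The *lift* of $S$ is $\Lambda(S)=\alpha(S)-\alpha(\emptyset)$. Let $\mathrm{OPT}_k=\max_{|S|\le k}\Lambda(S)$. A *$\rho$-approximation* is a randomized polynomial-time algorithm that, with probability at least $2/3$, returns at most $k$ seeds with lift at least $\mathrm{OPT}_k/\rho-1$.

The allowance of one purchase absorbs sampling error. The lift is monotone, but it need not be submodular when $\kappa<1$.

**Example 2.** Take only the three purchases of Example 1, each with organic rate $0.1$. Seeding the camera or the lens alone has lift $0.90405$. Seeding both has lift $1.84455$, which is more than twice as much.

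Such synergies could in principle compound along a deep cascade. We show that they remain bounded when $\kappa<1$.

### 4.1 Derivations and Essential Purchases

Fix an SIG in $\mathcal C(\mu,\delta,\kappa)$ with $0<\delta,\kappa<1$, and treat seeds as organic nodes. Put

$$\Gamma=\frac1{1-\sqrt\kappa},\qquad K=\mu\Gamma-1,\qquad D=K\Gamma,\qquad \lambda_s=\frac K{K+1-s}\quad(1\le s\le\mu).$$

Then $\lambda_1=1$ and $\lambda_s>1$ for $s\ge2$. Since $K+1-\mu=\sqrt\kappa\,(K+1)$,

$$s\lambda_s-1=\frac{(s-1)(K+1)}{K+1-s}\le\frac{s-1}{\sqrt\kappa}. \tag{3}$$

A *derivation* of $u$ is a finite rooted tree labeled by nodes, with root label $u$. Each leaf label is organic. The children of an internal vertex labeled $w$ are labeled bijectively by a member of $L_w$. Labels may repeat in the tree. A node is active exactly when it has a derivation.

The *weight* of a tree vertex is the product of $\lambda_s$ over its proper ancestors, where $s$ is the ancestor's number of children. Weights are at least 1. Only finitely many sums of weights lie below any bound, so the minima used below are attained.

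A derivation is *inside* $B\subseteq V$ if all its labels lie in $B$. Let $G_B$ be the event that every node of $B$ has a derivation inside $B$. This event depends only on the variables $(X_u,L_u)$ with $u\in B$. On $G_B$, let $M_b^B$ be the least total leaf weight of a derivation of $b$ inside $B$.

**Lemma 1.** *If $\Pr[G_B]>0$ and $b\in B$, then $\mathbb E[M_b^B\mid G_B]\le\Gamma$.*

*Proof.* We use induction on $|B|$. Let $C^*$ be the set of nodes with a derivation inside $B\setminus\{b\}$. Fix $C\subseteq B\setminus\{b\}$ and put $R=B\setminus(C\cup\{b\})$. The event $G_B\cap\{C^*=C\}$ is the intersection of three events:

1. $G_C$ holds.
2. Node $b$ is organic or has a live source set contained in $C$.
3. No node of $R$ is organic or has a live source set contained in $C$. Moreover, starting from $C\cup\{b\}$, the live hyperedges into $R$ activate all of $R$.

Indeed, event 1 and the first part of event 3 say that $C^*=C$. Given this, $b$ has a derivation inside $B$ exactly when event 2 holds, as one sees from a lowest occurrence of $b$ in a derivation. The second part of event 3 then says that the remaining nodes have derivations inside $B$.

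The three events depend on the variables of $C$, $\{b\}$ and $R$, respectively. Condition on their intersection, assuming it has positive probability. The variables of $C$ then have their law conditioned on $G_C$ and remain independent of those of $b$.

If $b$ is organic, then $M_b^B=1$. Otherwise choose a smallest $U\in L_b$ contained in $C$, breaking ties by a fixed order. Its size is $s=s_b(C)$, and

$$M_b^B\le\lambda_s\sum_{w\in U}M_w^C .$$

By induction, the right side has expectation at most $s\lambda_s\Gamma$ given the variables of $b$. When $C=\emptyset$ this case cannot occur, which covers the base of the induction.

Let $\pi$ be the unconditional probability that some member of $L_b$ lies in $C$. Since $s\lambda_s-1=0$ when there is none,

$$\mathbb E[M_b^B\mid G_B,\,C^*=C]\le\frac{\delta_b+(1-\delta_b)\,\Gamma\,\big(\pi+\mathbb E[s\lambda_s-1]\big)}{\delta_b+(1-\delta_b)\pi}.$$

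By (3) and Definition 2, $(1-\delta_b)\mathbb E[s\lambda_s-1]\le\sqrt\kappa\,\delta_b$. As $1+\Gamma\sqrt\kappa=\Gamma$, the fraction is at most $\Gamma$. Averaging over $C$ completes the proof. ∎

Now fix a target node $v$. Call $t$ *essential* if $X_t=1$, $v$ is active, and $v$ becomes inactive when $X_t$ is reset to 0. Let $E_t$ be this event.

Conditioning on $E_t$ can force a very large derivation, with many other essential nodes. The next lemma shows that this does not happen on average over $t$. Its proof assigns a cost to each essential node and charges each essential pair mostly to the cheaper one.

**Lemma 2.** *For all nonnegative numbers $(c_t)_{t\in V}$,*

$$\sum_{t\ne t'}c_tc_{t'}\Pr[E_t\cap E_{t'}]\le D\sum_tc_t^2\Pr[E_t],$$

*where the left sum is over ordered pairs.*

*Proof.* On $E_t$, every derivation of $v$ has a leaf labeled $t$. Let $Z_t\ge1$ be the minimum, over derivations of $v$, of the total weight of the leaves labeled $t$. We claim that

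$$\sum_{t'\ne t}\mathbb E\Big[\frac{Z_{t'}}{Z_t}\,;\ E_t\cap E_{t'}\Big]\le D\Pr[E_t]. \tag{4}$$

The lemma follows from (4) as in the Schur test. On $E_t\cap E_{t'}$ we have $2c_tc_{t'}\le c_t^2Z_{t'}/Z_t+c_{t'}^2Z_t/Z_{t'}$, and we take expectations and sum over pairs. It remains to prove (4).

*Step 1: conditioning.* Let $B^*$ be the active set after $X_t$ is reset to 0. On $E_t$ we have $v\notin B^*$. We also have $t\notin B^*$, since otherwise the reset would change nothing. For a set $B$ containing neither $t$ nor $v$, the equality $B^*=B$ holds exactly when $G_B$ holds and

$(*)$ no node outside $B\cup\{t\}$ is organic, and no node outside $B$ has a live source set contained in $B$.

Define a *partial derivation* like a derivation, except that internal labels lie outside $B$ and leaf labels lie in $B\cup\{t\}$. Suppose that $B^*=B$ and $X_t=1$. Cutting a derivation of $v$ at its topmost labels in $B$ gives a partial derivation and does not increase the weight of the $t$-leaves. Conversely, on $G_B$ a partial derivation can be completed without adding $t$-leaves.

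Hence $E_t$ holds exactly when $v$ has a partial derivation, and $Z_t$ is the least $t$-leaf weight of one. Both are determined by $B$ and the variables outside $B$, as is $(*)$.

It follows that $E_t$ is a disjoint union of events of the form

$$G_B\cap\{\text{the variables outside }B\text{ take prescribed values}\}.$$

Condition on one such event. This fixes $Z_t$ and an optimal partial derivation $\tau$. The variables of $B$ have their law conditioned on $G_B$.

*Step 2: the leaves in $B$.* For a partial derivation with root label outside $B$, let $z$ be the total weight of its $t$-leaves and $w$ that of its leaves in $B$. We show by induction on height that

$$w\le K(z-1). \tag{5}$$

A single leaf has $z=1$ and $w=0$. Otherwise the root has $s$ children, of which $j$ have labels outside $B$. By $(*)$, $j\ge1$. Let $z_i,w_i$ be the values of these $j$ subtrees. Then $z=\lambda_s\sum_iz_i$, and

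$$w=\lambda_s\Big(\sum_iw_i+s-j\Big)\le Kz-\lambda_s\big((K+1)j-s\big)\le Kz-\lambda_s(K+1-s)=K(z-1).$$

*Step 3: completion.* At each leaf of $\tau$ with label $b\in B$, attach a derivation inside $B$ attaining $M_b^B$. The result is a derivation of $v$. For every essential $t'\ne t$, its leaves labeled $t'$ therefore weigh at least $Z_{t'}$. So the sum of $Z_{t'}$ over essential $t'\ne t$ is at most the total weight of the attached leaves.

By Lemma 1 and (5), this weight has conditional expectation at most $\Gamma KZ_t=DZ_t$. Dividing by $Z_t$ and averaging proves (4). ∎

### 4.2 Guarantee for Hyperedge-Aware Greedy

**Theorem 1.** *Let $0<\delta,\kappa<1$, and put*

$$D=\frac{\mu-1+\sqrt\kappa}{(1-\sqrt\kappa)^2},\qquad \gamma=\frac{(D+1)(1-\delta)\,\delta^D}{1-\delta^{D+1}}\ \ge\ \delta^D .$$

*For every SIG in $\mathcal C(\mu,\delta,\kappa)$ and all disjoint $S,T\subseteq V$,*

$$\sum_{t\in T}\big(\Lambda(S\cup\{t\})-\Lambda(S)\big)\ \ge\ \gamma\,\big(\Lambda(S\cup T)-\Lambda(S)\big).$$

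*Proof.* It suffices to prove the inequality for the activation probability of one node $v$ and then sum over $v$. Set the organic rates of $S$ to 1. For $x\in[0,1]$, give each $t\in T$ the rate $\delta_t(x)=\delta_t+x(1-\delta_t)$. Lemma 2 applies for every $x$.

The probability $F$ that $v$ is active is multilinear in the organic rates, and $\partial_tF=\Pr[E_t]/\delta_t(x)$. A mixed second difference of a monotone Boolean function is positive only when the function restricts to the AND of the two bits, and then it equals 1. Therefore, for $t\ne t'$,

$$\partial_t\partial_{t'}F\le\frac{\Pr[E_t\cap E_{t'}]}{\delta_t(x)\,\delta_{t'}(x)} .$$

Let $g(x)$ be the value of $F$ at $x$. Put $c_t=(1-\delta_t)/\delta_t(x)$ for $t\in T$, and $c_t=0$ otherwise. Then $g'=\sum_tc_t\Pr[E_t]$. Since $\delta_t\ge\delta$, we have $c_t\le(1-\delta)/(\delta+x(1-\delta))$. Lemma 2 gives

$$g''(x)\le D\sum_tc_t^2\Pr[E_t]\le\frac{D(1-\delta)}{\delta+x(1-\delta)}\,g'(x).$$

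Thus $g'(x)\,(\delta+x(1-\delta))^{-D}$ is nonincreasing, and

$$g(1)-g(0)\le g'(0)\int_0^1\Big(\frac{\delta+x(1-\delta)}{\delta}\Big)^Ddx=\frac{g'(0)}\gamma .$$

The integral is at most $\delta^{-D}$, so $\gamma\ge\delta^D$. The left side is the gain at $v$ from seeding all of $T$. By multilinearity, $g'(0)$ is the sum of the gains at $v$ from seeding each $t\in T$ separately. ∎

The formula for $\gamma$ is exact in the limit $\kappa\to0$. To see this, let $T$ consist of $\mu$ nodes of rate $\delta$ that form the common source set of low-probability hyperedges into many other nodes. At each destination, the ratio of the two gains is $\mu(1-\delta)\delta^{\mu-1}/(1-\delta^\mu)$. This is $\gamma$ with $D=\mu-1$.

HAG [1] considers the source sets of hyperedges as candidates. Among those that add a new seed and fit the remaining budget, it repeatedly takes one with the largest estimated gain per new seed. We also include every single node as a candidate. The next proof uses only this last property, so it covers the ordinary greedy algorithm too.

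**Theorem 2.** *Let $0<\delta,\kappa<1$, $\eta>0$ and $1\le k\le\ell\le n$. On $\mathcal C(\mu,\delta,\kappa)$, HAG with budget $\ell$ and $\mathrm{poly}(n,1/\eta)$ sampled worlds returns, with probability at least $1-2^{-n}$, a set $S$ such that*

$$\Lambda(S)\ge\big(1-e^{-\gamma\ell/k}\big)\mathrm{OPT}_k-\eta .$$

*Proof.* Let $\xi=\eta/(4n)$. By Hoeffding's inequality and a union bound, $O(n^3/\xi^2)$ worlds estimate all $2^n$ values of $\Lambda$ within $\xi$ with the stated probability.

Consider a round with current set $S$, and put $\Delta=\max\{0,\mathrm{OPT}_k-\Lambda(S)\}$. Apply Theorem 1 to the nodes of an optimal set that lie outside $S$. By monotonicity, some single node has gain at least $\gamma\Delta/k$. If HAG adds $j$ new seeds, their true gain is therefore at least $j(\gamma\Delta/k-4\xi)$. The new value of $\Delta$ is at most $e^{-\gamma j/k}\Delta+4\xi j$. After $\ell$ seeds,

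$$\Delta\le e^{-\gamma\ell/k}\,\mathrm{OPT}_k+4\xi\ell,$$

and $4\xi\ell\le\eta$. ∎

### 4.3 Hardness Results

The reduction of [1] does not survive organic purchases, which activate literals and clauses at random. We need constructions that carry a signal through this noise and that a few misplaced seeds cannot take over.

Fix integers $\mu\ge2$ and $\beta\ge1$ and a rational $\delta\in(0,1-1/\mu]$. Put $q=1-\delta$. In this subsection every organic rate is $\delta$ and every hyperedge has probability 1. Algorithms may use $\beta k$ seeds. Asymptotic constants may depend on all fixed parameters.

We use the following theorem of Dinur et al. [14]: for every fixed $r\ge3$, minimum vertex cover in $r$-uniform hypergraphs is NP-hard to approximate within any constant smaller than $r-1$. Take $r=2\beta+2$. Let $H$ be an $r$-uniform hypergraph with $m$ edges and no isolated vertices, where $m$ is sufficiently large. Let $1\le k_0\le m$ and $k=mk_0$.

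**The base.** Take $m$ copies of $H$. Each copy has a node for every vertex and a node for every edge. A simple edge leads from each vertex node to each incident edge node. The base has $O(m^2)$ nodes, of which $m^2$ are edge nodes. No hyperedge added later enters the base.

A seed set *reveals a cover* if some copy contains at most $2\beta k_0$ seeds and these cover $H$ once each edge node is replaced by its first vertex. A set of at most $\beta k$ seeds that reveals no cover is *blind*. The empty set is blind. A collection of nodes is *full* if all its nodes are active.

**Lemma 3.** *If $H$ has a cover of size $k_0$, some $k$ seeds make the edge nodes full with certainty. Under a blind set, the edge nodes are full with probability $e^{-\Omega(m)}$.*

*Proof.* For the first claim, seed the cover in every copy. Under a blind set, at least $m/2$ copies contain at most $2\beta k_0$ seeds. Each such copy has an edge whose node and $r$ vertex nodes are all unseeded. This edge node is inactive with probability $q^{r+1}$, independently across copies. ∎

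**AND trees.** An *AND tree of depth $d$* is a complete $\mu$-ary tree whose leaves are existing nodes, possibly repeated. Each internal vertex is a new node with one hyperedge from the set of its children.

Suppose no internal vertex is a seed. If some leaf is inactive, the root is inactive with probability at least $q^d$, because it suffices that the path above that leaf contain no organic node. If the leaves are independently inactive with probability $y$, the root is inactive with probability $\varphi^d(y)$, the $d$-fold iterate of

$$\varphi(y)=q\big(1-(1-y)^\mu\big).$$

**Lemma 4.** *Let $\delta<1-1/\mu$ and $\epsilon>0$. In polynomial time the base can be extended to an acyclic SIG with $n$ nodes for which some number $\Lambda_0\ge1$ satisfies:*

- *every blind set has lift at most $\Lambda_0$;*
- *if $H$ has a cover of size $k_0$, then $\mathrm{OPT}_k\ge3n^{1-\epsilon}\Lambda_0$.*

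*Proof.* The map $\varphi$ is increasing and strictly concave, with $\varphi(0)=0$, $\varphi'(0)=\mu q>1$ and $\varphi(1)<1$. It has a unique positive fixed point $y^*$. On $(0,y^*/2]$, concavity gives $\varphi(y)/y\ge\varphi(y^*/2)/(y^*/2)>1$. The interval $[y^*/2,1]$ is mapped into itself. There $\varphi$ multiplies the distance to $y^*$ by at most the slope of its chord from $y^*/2$ to $y^*$, which is less than 1. Hence $O(\log(1/\xi))$ iterations bring all of $[\xi,1]$ within $\xi$ of $y^*$.

*Construction.* Put

$$W=2\beta m^2,\qquad d_0=\lceil\log_\mu W\rceil,\qquad \xi=\min\{q^{d_0},1/(8W)\}.$$

Choose $d_1=O(\log m)$ so that $|\varphi^{d_1}(y)-y^*|\le\xi$ on $[\xi,1]$.

A *stage* has at most $W$ input nodes. It consists of $W$ AND trees of depth $d_0+d_1$, whose roots are its outputs. All bottom subtrees of depth $d_0$ have the same sequence of leaves, and this sequence includes every input. A stage has $a=m^{O(1)}$ new nodes.

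Fix input states that are not full. In a seed-free tree, the roots of the bottom subtrees are independently inactive with a common probability of at least $\xi$. Therefore:

$(\dagger)$ given inputs that are not full, the outputs of the seed-free trees are independent, and each is inactive with probability within $\xi$ of $y^*$.

Arrange $N=\Theta(m^C)$ stages in a complete binary tree, where $C$ is a large constant. The root stage takes the edge nodes as inputs. Every other stage takes the outputs of its parent. Thus $n=\Theta(aN)$.

Under a blind set, each stage has at least $W/2$ seed-free trees, since $\beta k\le W/2$. For large $m$ we have $\xi\le y^*/2$. By Lemma 3 and $(\dagger)$, the probability that some stage has full inputs or full outputs is at most

$$\zeta=e^{-\Omega(m)}+N(1-y^*/2)^{W/2}=e^{-\Omega(m)}.$$

*Lift of a cover.* Full edge nodes activate every node of every stage. Without seeds, every stage has an inactive output with probability at least $1-\zeta$. A cover of size $k_0$ therefore gives $\mathrm{OPT}_k\ge N/2$.

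*Lift of a blind set.* Run the diffusion with and without the seeds in the same world. Call a stage *affected* if it contains a seed or its inputs differ between the two runs. An unaffected stage contributes no lift. Let $\pi_\sigma$ be the probability that stage $\sigma$ is affected.

Suppose that neither $\sigma$ nor its parent $\sigma'$ contains a seed, and condition on the inputs of $\sigma'$ in both runs. If they agree, $\sigma$ is unaffected. If they differ and neither is full, monotonicity and $(\dagger)$ show that each output of $\sigma'$ differs with probability at most $2\xi$. Some output then differs with probability at most $2\xi W\le1/4$. Hence

$$\pi_\sigma\le\pi_{\sigma'}/4+\zeta .$$

This holds for all stages except the root and at most $3\beta k$ others. Each stage has at most two children, so $\Pi=\sum_\sigma\pi_\sigma$ satisfies

$$\Pi\le1+3\beta k+\Pi/2+N\zeta .$$

Thus $\Pi=O(m^2)$. Including the base, the lift is at most some $\Lambda_0=O(am^2)$.

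The ratio of the two bounds is $\Omega\big(n/(a^2m^2)\big)$. Since $a$ does not depend on $C$, this exceeds $3n^{1-\epsilon}$ when $C$ is large enough. ∎

**Lemma 5.** *If $\delta=1-1/\mu$, the conclusion of Lemma 4 holds with $n^{1/35}$ in place of $n^{1-\epsilon}$.*

*Proof.* Now $q=1/\mu$ and $\varphi'(y)=(1-y)^{\mu-1}$. So $\varphi$ is increasing and 1-Lipschitz, and

$$y-\mu y^2/2\le\varphi(y)\le y-y^2/2 .$$

Let $y_j=\varphi^j(1)$. For $j\ge1$ and $i\ge0$,

$$\frac1{\mu j}\le y_j\le\frac2j,\qquad y_j-y_{j+i}\le\frac{2\mu i}{j^2}. \tag{6}$$

The lower bound follows by induction from $y_1=1/\mu$. The upper bound follows from $1/\varphi(y)\ge1/y+1/2$. The last bound follows by summing $i$ decrements.

*Construction.* Put $J=m^4$, and let $W=\mu^d$ be the least power of $\mu$ that is at least $J^6$. An *amplifier* has layers $0,\dots,J$. Each layer consists of $W$ AND trees with a common sequence of leaves.

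- Trees in layer 0 have depth $\lceil\log_\mu m^2\rceil$, and their leaves are the edge nodes, each appearing at least once.
- Trees in later layers have depth $d$, and their leaves are the $W$ roots of the preceding layer, each appearing once.

The layers contain $a=O(J^{13})$ nodes. One root in layer $J$ is the *output*. It has simple edges to $Q=aJ^2$ further nodes, its *followers*. Attach $J^2$ amplifiers to the base. Then $n=O(J^{17})=O(m^{68})$.

*One amplifier.* Consider a blind set and an amplifier containing no seed. Given the base and the earlier layers, the roots of layer $j$ are independently inactive with a common probability $Y_j$. The number $Y_{j+1}$ is a function of these $W$ root states, with conditional mean $\varphi^d(Y_j)$.

Changing one root state changes $Y_{j+1}$ by at most $q^d=1/W$, since the path above that leaf must contain no organic node for the change to matter. By the Efron–Stein inequality, the conditional variance of $Y_{j+1}$ is at most $1/W$. Since $\varphi$ is 1-Lipschitz,

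$$\mathbb E\big|Y_J-\varphi^{dJ}(Y_0)\big|\le J/\sqrt W\le J^{-2}.$$

Put $i=2\mu m^2$. If the edge nodes are not full, then $Y_0\ge1/(\mu m^2)\ge y_i$. By Lemma 3, the probability $\mathbb E Y_J$ that the output is inactive lies in

$$\big[\,y_{dJ+i}-J^{-2}-e^{-\Omega(m)},\ \ y_{dJ}+J^{-2}\,\big].$$

By (6), this interval has length $O(m^2/J^2)$ and lower endpoint $\Omega(1/(J\log m))$. It applies in particular to the empty seed set.

*The gap.* An unseeded follower is inactive with $q$ times the probability that its output is inactive. A cover activates every output, so it has lift $\Omega(QJ/\log m)$.

For a blind set, count separately the base, the layers, the followers of the at most $\beta k$ amplifiers containing seeds, and the remaining followers. The lift is at most

$$O(m^2)+J^2a+\beta kQ+J^2Q\cdot O(m^2/J^2)=O(m^2Q).$$

The ratio is $\Omega(m^2/\log m)$, which exceeds $3n^{1/35}=O(m^{68/35})$ for large $m$. ∎

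**Theorem 3.** *Fix integers $\mu\ge2$ and $\beta\ge1$, a number $\epsilon>0$ and a rational $\delta>0$. Consider acyclic SIGs in which every organic rate is $\delta$ and every hyperedge has probability 1 and at most $\mu$ sources. Unless NP = RP, even an algorithm allowed $\beta k$ seeds cannot approximate $\mathrm{OPT}_k$*

- *within $n^{1-\epsilon}$, if $\delta<1-1/\mu$;*
- *within $n^{1/35}$, if $\delta=1-1/\mu$.*

*For deterministic algorithms it suffices to assume P ≠ NP.*

*Proof.* Run such an algorithm on the instance of Lemma 4 or Lemma 5 for each $k_0=1,\dots,m$. When $k_0$ is the minimum cover size of $H$, a successful run has lift at least $3\Lambda_0-1>\Lambda_0$. Its output is not blind, so inspecting the copies gives a cover of size at most $2\beta k_0$.

The smallest cover found is thus a $2\beta$-approximation, and $2\beta<r-1$. By [14], a deterministic algorithm gives P = NP. A randomized one gives NP ⊆ BPP, and hence NP = RP. ∎

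## 5. The Approximability Threshold

**Theorem 4.** *Fix $\mu\ge2$, $0<\delta<1-1/\mu$ and $\kappa>0$. Lift maximization on $\mathcal C(\mu,\delta,\kappa)$ behaves as follows.*

1. *If $\kappa<1$, HAG is a constant-factor approximation.*
2. *If $\kappa=1$, there is no $n^{1/35}$-approximation unless NP = RP.*
3. *If $\kappa>1$, there is no $n^{1-\epsilon}$-approximation for any $\epsilon>0$ unless NP = RP.*

*Parts 2 and 3 hold even with any constant factor more seeds.*

*Proof.* Part 1 is Theorem 2 with $\ell=k$. By (2), the instances of Theorem 3 with common rate $\delta'$ have $\kappa_u\le(\mu-1)(1-\delta')/\delta'$. This bound equals 1 at $\delta'=1-1/\mu$, which gives part 2. For part 3, choose a rational $\delta'\in[\delta,1-1/\mu)$ close enough to $1-1/\mu$ that the bound is at most $\kappa$. ∎

The organic rate alone also has an exact critical value.

**Corollary 1.** *Assume NP ≠ RP, and fix $\mu\ge2$ and $0<\delta<1$. The lift has a constant-factor approximation on all SIGs with at most $\mu$ sources per hyperedge and organic rates at least $\delta$ if and only if $\delta>1-1/\mu$.*

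*Proof.* If $\delta>1-1/\mu$, then (2) bounds every $\kappa_u$ by a constant below 1, and Theorem 2 applies. Otherwise the class contains the critical instances of Theorem 3. ∎

Finally, consider complex contagion on a directed graph. Each node $u$ independently draws a threshold $\theta_u\in\{0,1,\dots,\mu\}\cup\{\infty\}$ and activates once $\theta_u$ of its in-neighbors are active. Seeds are chosen before the thresholds are drawn.

**Corollary 2.** *With $\mu,\delta,\kappa$ as in Theorem 4, its three conclusions hold for the class of threshold cascades in which every node satisfies $\Pr[\theta_u=0]\ge\delta$ and $\mathbb E[\theta_u\mid\theta_u<\infty]\le\kappa$.*

*Proof.* Put $\delta_u=\Pr[\theta_u=0]$. Draw a threshold conditioned on being nonzero, and let $L_u$ consist of all sets of that many in-neighbors. For $\kappa<1$,

$$\delta_u\kappa_u\le\sum_{j=2}^{\mu}(j-1)\Pr[\theta_u=j]\le\delta_u-(1-\kappa)\Pr[\theta_u<\infty]\le\kappa\delta_u ,$$

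so Theorem 2 applies.

In the hard instances, a non-organic node needs either one of its in-neighbors or all of its at most $\mu$ in-neighbors. These instances are therefore threshold cascades with mean threshold at most $\mu(1-\delta')$. This equals 1 at $\delta'=1-1/\mu$ and tends to 1 as $\delta'$ increases to that value. ∎

## 6. Conclusion

With bounded hyperedge size and organic rates bounded away from zero, a local comparison determines the worst-case approximability of campaign lift. If organic purchases outweigh multi-source influence by a fixed margin at every node, greedy selection has a constant guarantee on any network. At equality the problem is already hard within a polynomial factor, and beyond it within $n^{1-\epsilon}$.

The constant $\gamma$ is small when $\delta$ is small or $\kappa$ is near 1, and the guarantee does not cover the original model without organic purchases. The hard instances near $\kappa=1$ have organic rates near $1-1/\mu$. For SIGs whose rates are all small, we have thus shown that a fixed bound $\kappa<1$ is sufficient, but not that it is necessary. Locating the threshold in that subclass remains open, as does the best ratio for a given $\kappa<1$.
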